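# The Price of Layering for Minimum-Energy Multicast in Uniformly Spread Mobile Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Chou, and Kung showed that a linear program gives the minimum energy-per-bit for multicasting in a mobile ad hoc network, provided that channel coding is separated from network coding. We study the minimum over all codes. The network has $n$ nodes in a square of area $n$, Gaussian noise, and path-loss exponent $\alpha>2$. The channels are known in advance, and at all times the nodes are spread uniformly up to polylogarithmic fluctuations. For $\alpha\ge4$, we prove that the layered linear program is optimal among all codes within a polylogarithmic factor. This holds for every such pattern of motion, every destination set, and all channel phases. For $2<\alpha<4$, the worst-case loss from layering is $n^{2-\alpha/2}$, up to a polylogarithmic factor. In this range, for static networks with positive real channel coefficients, we give a different linear program that determines the minimum energy-per-bit within a polylogarithmic factor for every destination set.**

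***Index Terms*—Beamforming, energy efficiency, mobility, multicast, network coding, reverse hypercontractivity.**

## I. INTRODUCTION

We ask how much transmit energy is needed per bit to deliver a common message from a source $s$ to a set of destinations $T$ in a mobile ad hoc network (MANET).

Wu, Chou, and Kung [1] answered this question under a layered model. The physical layer turns each transmission into a reliable broadcast link, and network coding [2] is performed over these links. The optimum is then a linear program on a time-lined graph. They noted that the separation may be suboptimal, but did not quantify the loss.

Separation is lossless for networks of independent point-to-point channels [3]. For wireless networks, the closest results concern static nodes. Xie and Kumar [4], [5] proved that each bit-meter has a positive energy cost, for arbitrary phases, when the power path-loss exponent $\alpha$ exceeds 5. They also showed that this can fail for $\alpha<3$. Özgür, Lévêque, and Tse [6] treated random unicast traffic with random phases. Jain, Kulkarni, and Verdú [7] bounded the multicast energy when transmitters lack channel knowledge, and nearly matched their bound when all nodes are destinations. Haddad and Lévêque [8] determined the low-power scaling of broadcasting under line-of-sight propagation. With unrestricted gains, even the capacity of a single Gaussian unicast session can be uncomputable [9].

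A simple example shows what layering can lose. Place $n$ nodes on a unit grid, with channel coefficient $d^{-\alpha/2}$ at distance $d$, and let all nodes want the message. A broadcast link of range $r$ costs order $r^\alpha$ per bit and serves $O(r^2)$ nodes. Every layered solution therefore costs $\Omega(n)$. Now let the nodes within distance $r$ of $s$ send the same codeword together. Their amplitudes add, so they inform all nodes within distance $2r$ at cost $O(r^{\alpha-2})$. Repeated doubling informs the network at cost $O(n^{\alpha/2-1})$. Multistage beamforming of this kind is known [4], [8], [10].

Mobility offers further possibilities. An array can be informed once and reused in many places. Nodes can also store weak observations and carry them to a place where they are easily combined.

We obtain two results for networks that remain uniformly spread.

- *Theorem 1* shows that the example is the worst case, up to a polylogarithmic factor, over all motions, destination sets, and phases. In particular, for $\alpha\ge4$ the program of [1] gives the information-theoretic minimum within such a factor.
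- *Theorem 2* treats static networks with positive real coefficients and $2<\alpha<4$. It gives a linear program with the same guarantee for every destination set.

The main difficulty in *Theorem 1* is that network coding shares each link among the destinations. We must extract from an arbitrary code one set of link rates that serves all of them. We do so by measuring how much each node eventually reveals about its receiver noise at each time. This converts energy spent later, and elsewhere, into link rates at the place of reception.

Both converses use Borell's reverse hypercontractivity [11], which was applied to other converses in [12], [13]. The second also uses the dependence-balance idea of Hekstra and Willems [14]; see [15] for a multiuser form.

## II. CODES AND LAYERED SOLUTIONS FOR MANETs

### A. Maps and Codes

Let $V_0$ be a set of $n$ nodes in a square of side $D=\sqrt n$. As in [1], their locations follow a known sequence of *maps* $l=1,\dots,L$. Consecutive maps need not be related.

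For $2\le\Delta\le D$, a map is *$\Delta$-uniform* if every unit square contains at most $\Delta$ nodes and every open square of side $\Delta$ in the region contains a node. All squares are axis-parallel. A grid is $4$-uniform. Suppose that $L$ is polynomial in $n$ and that the locations within each map are independent and uniform. Then a union bound gives $\Delta=O(\log n)$ with high probability.

The path gain in map $l$ is $a^l_{ij}=\max(1,d^l_{ij})^{-\alpha}$, where $d^l_{ij}$ is the distance. The slots $\tau=1,\dots,N$ are divided into $L$ consecutive intervals. In a slot of the $l$th interval,

$$Y(\tau)=H^lX(\tau)+\text{standard Gaussian noise},\tag{1}$$

where $|h^l_{ij}|^2=a^l_{ij}$ for $i\ne j$ and $h^l_{ii}=0$. The channel may be real or complex; "standard" means independent real coordinates of unit variance. We call the network *coherent* if it is real and $h_{ij}=\sqrt{a_{ij}}$. This is the reception model of [1, Sec. III-D], with simultaneous transmitters allowed.

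The message $M$ is uniform on a finite set $\mathcal M$. A *code* makes $X_j(\tau)$ an arbitrary function of the past observations of $j$, and also of $M$ if $j=s$. Let $E_j^l$ be the expected energy of $j$ in map $l$. Put $E_j=\sum_lE_j^l$ and $E=\sum_jE_j$.

The *minimum energy-per-bit* $\mathcal E^*$ is the infimum of $\liminf E/\log_2|\mathcal M|$ over sequences of codes with $|\mathcal M|\to\infty$ and vanishing error probability at every destination. The interval lengths are unrestricted.

### B. The Layered Program

A broadcast link $u\to J$ in map $l$ has energy-per-bit $2\ln2/\min_{v\in J}a^l_{uv}$. A *cut* for a destination $t$ is a chain

$$s\in S_1\subseteq\dots\subseteq S_L\subseteq V_0\setminus\{t\}.$$

The sets are nested because buffering is free. By the Max-Flow-Min-Cut Theorem, the program of [1] minimizes the total cost of link rates $z\ge0$ subject to

$$\sum_l\ \sum_{u\in S_l,\ J\not\subseteq S_l}z^l(u\to J)\ge1\tag{2}$$

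for every destination and every cut. Its value $\mathcal E_{\rm lay}$ can be computed in polynomial time and is achieved by network coding [1]. Hence $\mathcal E^*\le\mathcal E_{\rm lay}$.

### C. Notation and a Gaussian Inequality

We write $x\lesssim y$ if $x\le C(\Delta\log n)^Cy$, where $C$ depends only on $\alpha$. We write $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. A *dyadic* number is one of $1,2,4,\dots$. Information is measured in nats.

We use the following case of Borell's inequality [11]. If $f\ge0$ is bounded, $0\le\varepsilon<1$, and $W,Z$ are independent standard Gaussians, then

$$\mathbb E_W\ln\mathbb E_Zf(\sqrt\varepsilon\,W+\sqrt{1-\varepsilon}\,Z)\ge\frac1{1-\varepsilon}\ln\mathbb E\big[f(Z)^{1-\varepsilon}\big].\tag{3}$$

## III. MINIMUM-ENERGY MULTICAST WITH MOBILITY

*Theorem 1 (Price of Layering):* Let $\alpha>2$, and let every map be $\Delta$-uniform.

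1) For every $L$, $s$, and $T$, and all channel phases,

$$\mathcal E^*\le\mathcal E_{\rm lay}\lesssim n^{\max(0,\,2-\alpha/2)}\,\mathcal E^*.$$

In particular, $\mathcal E^*\approx\mathcal E_{\rm lay}$ when $\alpha\ge4$.

2) For $2<\alpha<4$, the static coherent grid with $T=V_0\setminus\{s\}$ has $\mathcal E_{\rm lay}\gtrsim n^{2-\alpha/2}\mathcal E^*$.

*Remark:* The hidden factor does not depend on the number of maps or destinations. The codes being bounded may use beamforming, analog relaying, and any amount of interaction over the channel (1).

### A. A Cut Inequality

We first allow the parameter in (3) to vary with time. Let $\phi$ denote the standard Gaussian law, and write $Z^{\tau}$ for the first $\tau$ terms of a sequence $Z$.

*Lemma 1 (Time-Varying Smoothing):* Let $F>0$ be a bounded function of $N$ channel symbols, and let $\mu$ be the probability law proportional to $F\,d\phi$. Put

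$$\eta_\tau=\mathbb E_\mu\,\mathrm{KL}\big(\mu(Z_\tau\in\cdot\mid Z^{\tau-1})\,\|\,\phi\big).$$

If $0\le\varepsilon_\tau\le1/2$, then, with coordinatewise products,

$$\mathbb E_W\ln\mathbb E_ZF(\sqrt\varepsilon\,W+\sqrt{1-\varepsilon}\,Z)\ge\ln\int F\,d\phi-\sum_\tau2\varepsilon_\tau\eta_\tau.$$

*Proof:* Let $\Phi_\tau(z^\tau)$ be the left side with the first $\tau$ arguments of $F$ fixed at $z^\tau$. By the Gibbs variational principle, the right side of (3) is at least $\mathbb E_\nu\ln f-\mathrm{KL}(\nu\|\phi)/(1-\varepsilon)$ for every law $\nu$.

Apply this in coordinate $\tau$, with the later coordinates of $W$ fixed and $\nu=\mu(\cdot\mid z^{\tau-1})$. Averaging over those coordinates gives

$$\Phi_{\tau-1}\ge\mathbb E_\nu\Phi_\tau-\frac{\mathrm{KL}(\nu\|\phi)}{1-\varepsilon_\tau}.$$

Hence $\Phi_0\ge\mathbb E_\mu\ln F-\sum_\tau\eta_\tau/(1-\varepsilon_\tau)$. The chain rule gives $\mathbb E_\mu\ln F=\ln\int F\,d\phi+\sum_\tau\eta_\tau$, and the claim follows. ∎

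*Lemma 2 (Cut Inequality for MANETs):* Let $\theta=2\max_l\|H^l\|^2$. For every code of finite energy there are numbers $\eta_j^l\ge0$ with

$$\sum_l\eta_j^l\le\theta E_j/2\tag{4}$$

and the following property. Take any destination $t$, any cut for $t$, and any $c_j^l>0$ such that

$$\varepsilon_i^l\equiv2\sum_{j\in S_l}a^l_{ij}/c_j^l\le1/2\qquad\text{for all }l\text{ and }i\notin S_l.$$

Then

$$I(M;Y_t^N)\le\sum_l\Big(\sum_{j\in S_l}c_j^lE_j^l+\sum_{i\notin S_l}2\varepsilon_i^l\eta_i^l\Big).\tag{5}$$

*Remark:* The numbers $\eta_j^l$ are chosen before the destination and the cut.

*Proof:* We suppress the map index where the slot determines it.

*1) Definition of $\eta$.* Realize (1) as

$$U=X+W/\sqrt\theta,\qquad m=HU+\Xi,\qquad Y=m+Z/\sqrt2.$$

Here $\Xi=(I/2-HH^*/\theta)^{1/2}W'$, and $W,W',Z$ are independent standard Gaussians. Call $\Pi=(U,\Xi)$ the transcript.

For fixed $(M,\Pi)$, the transmissions of $j$ depend only on its own noise sequence $Z_j$. Let $\varphi$ be the density of $W_j(\tau)/\sqrt\theta$, and put

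$$F_j(Z_j)=\prod_\tau\varphi\big(U_j(\tau)-X_j(\tau)\big).$$

By causality, the law of $(Z,U)$ given $(M,\Xi)$ is $\prod_jF_j(Z_j)\,\phi(dZ_j)\,dU_j$. Thus, given $(M,\Pi)$, the sequences $Z_j$ are independent, with laws proportional to $F_j\,d\phi$. This is the rectangle property familiar from communication complexity.

Let $\eta_j^l$ be the sum of $I(Z_j(\tau);M,\Pi\mid Z_j^{\tau-1})$ over the slots of map $l$. Then

$$\sum_l\eta_j^l=\mathbb E\ln\frac{F_j(Z_j)}{\int F_j\,d\phi}\le\mathbb E\ln\frac{F_j(Z_j)}{\prod_\tau\varphi(U_j(\tau))}=\frac{\theta E_j}2.$$

The difference between the two sides of the inequality is the divergence between the law of $(M,\Pi)$ and its law when $j$ stays silent. This proves (4).

*2) A coarser transcript.* Fix the cut, and let $S$ denote its current source side. For $j\in S$, put $\tilde U_j=U_j+\tilde W_j/\sqrt{c_j}$, with fresh standard noise $\tilde W_j$. For $i\notin S$, put

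$$\tilde m_i=\sum_{j\in S}h_{ij}\tilde U_j+\sum_{j\notin S}h_{ij}U_j+\Xi_i=m_i+\sqrt{\varepsilon_i/2}\;W_i^\circ.$$

For each $i$, the sequence $W_i^\circ$ is standard Gaussian and independent of $(M,\Pi)$.

Node $i$ is outside $S$ during an initial interval $\tau\le\tau_i$. Let $F_i'$ be the product defining $F_i$, restricted to this interval. Put $f_i=\int F_i'\,d\phi$ and $d\mu_i=F_i'\,d\phi/f_i$. By step 1) for the code stopped at $\tau_i$, the law of $Z_i^{\tau_i}$ given $(M,\Pi^{\tau_i})$ is $\mu_i$.

*3) A comparison experiment.* Let $\mathbb P$ be the law of $(M,\Pi,\tilde U,Y_t,(Z_j)_{j\ne t})$. Define $\mathbb Q$ by running the same experiment with two changes.

- In each slot, subtract $X_j$ from $\tilde U_j$ for $j\in S$, and subtract $\sum_{j\in S}h_{tj}X_j$ from $Y_t$.
- Through slot $\tau_i$, each $i\ne t$ runs its encoder on the input $\tilde m_i+\sqrt{(1-\varepsilon_i)/2}\,Z_i'$, with private standard noise $Z_i'$. It then discards this history, draws $Z_i^{\tau_i}$ from $\mu_i$, and continues as in the original network.

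Under $\mathbb Q$, the nodes outside $S$ are driven only by noise and by one another. Thus $Y_t^N$ is independent of $M$, and

$$I(M;Y_t^N)\le\mathrm{KL}(\mathbb P\|\mathbb Q).$$

The first change shifts Gaussian means. Its contribution to this divergence in one slot is the expectation of

$$\tfrac12\sum_{j\in S}c_j|X_j|^2+\Big|\sum_{j\in S}h_{tj}X_j\Big|^2\le\sum_{j\in S}c_j|X_j|^2,$$

where we used Cauchy–Schwarz and $\varepsilon_t\le1/2$.

The second change replaces the factor $f_i\,d\mu_i$ in the joint law by $\tilde f_i\,d\mu_i$, where

$$\tilde f_i=\mathbb E_{Z'}F_i'\big(\sqrt{\varepsilon_i}\,W_i^\circ+\sqrt{1-\varepsilon_i}\,Z'\big).$$

Applying *Lemma 1* for fixed $(M,\Pi)$ gives

$$\mathbb E_{\mathbb P}\ln(f_i/\tilde f_i)\le\sum_{\tau\le\tau_i}2\varepsilon_i(\tau)\,I\big(Z_i(\tau);M,\Pi^{\tau_i}\mid Z_i^{\tau-1}\big).$$

Replacing $\Pi^{\tau_i}$ by $\Pi$ can only increase the right side. Adding the contributions proves (5). ∎

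### B. The Boundary of a Cut

Fix a map. Divide the region into $q\times q$ equal *cells*, where $q=\lfloor D/\Delta\rfloor$. Each cell contains between $1$ and $O(\Delta^3)$ nodes. Let $\square(x,r)$ be the block of cells within $r$ rows and $r$ columns of the cell of node $x$.

Let $S$ be a nonempty proper subset of $V_0$. Call $j\in S$ a *boundary node* if $\square(j,1)$ contains a node outside $S$. Let $p(x,r)$ count the boundary nodes in $\square(x,r)$, and put

$$b_x=\sum_{r\text{ dyadic},\ r\le4q}p(x,r)/r^2.\tag{6}$$

Then $0<b_x\lesssim1$.

*Lemma 3 (Boundary Density):* For every $i\notin S$,

$$\sum_{j\in S}\frac{\max(1,d_{ij})^{-4}}{b_j}\lesssim b_i.$$

*Proof:* We use an elementary isoperimetric fact. Two-color a rectangle of cells whose aspect ratio is at most 2. If $e$ pairs of adjacent cells differ in color, then some color has at most $e^2$ cells.

This is immediate if $e$ is at least the shorter side. Otherwise, there are both monochromatic rows and monochromatic columns, all of one color. The other color is then confined to at most $e$ rows and $e$ columns.

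Color a cell black if it meets $S$. Let $\sigma(r)$ count the black cells in $\square(i,r)$. We claim that, for dyadic $r\le2q$,

$$\sigma(r)=O\big(r^2p(i,r)\,b_i\big).\tag{7}$$

A black cell next to a white cell contains a boundary node. If at most half of $\square(i,r)$ is black, then $\sigma(r)=O(p(i,r)^2)$, which gives (7).

Otherwise, let $r'\le r$ be the least dyadic radius with a black majority. If $r'=1$, then $p(i,1)\ge1$ because $i\notin S$. If $r'>1$, both colors occupy $\Omega(r'^2)$ cells of $\square(i,r')$. In either case $p(i,r')=\Omega(r')$. Hence

$$p(i,r)\,b_i\ge p(i,r')^2/r'^2=\Omega(1),$$

and (7) follows again.

Now group the nodes $j\in S$ by the least dyadic $r$ with $j\in\square(i,r)$. Such nodes satisfy $\max(1,d_{ij})\ge r/2$ and $b_j\ge p(i,r)/(4r^2)$. A nonempty group therefore contributes

$$\lesssim\frac{\sigma(r)}{r^2p(i,r)}\lesssim b_i.$$

There are $O(\log n)$ groups. ∎

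### C. Proof of Theorem 1

Put $\Gamma=(2n)^{\max(0,\,2-\alpha/2)}$, so that $a^l_{ij}\le\Gamma\max(1,d^l_{ij})^{-4}$. The absolute row and column sums of $H^l$ are $\lesssim\sqrt\Gamma$. Hence $\theta\lesssim\Gamma$.

Choose $1\le\Lambda\lesssim1$ that bounds both $b_x$ and the hidden factor in *Lemma 3*, for all maps and all $S$. Given a code, define

$$e_x^l=4\Gamma\Lambda^2E_x^l+\eta_x^l,\qquad z_j^l=\sum_{r\text{ dyadic},\ r\le4q}\frac1{r^2}\sum_{x\in\square(j,r)}e_x^l,$$

where the blocks are taken in map $l$. A block of radius $r$ contains $\lesssim r^2$ nodes. By (4),

$$\sum_{l,j}z_j^l\lesssim\sum_{l,x}e_x^l\lesssim\Gamma E.\tag{8}$$

Consider any destination $t$ and any cut for it. Let $b^l$ be given by (6) for $S_l$, and take $c_j^l=4\Gamma\Lambda^2b_j^l$. *Lemma 3* gives $\varepsilon_i^l\le b_i^l/(2\Lambda)\le1/2$. By *Lemma 2*,

$$I(M;Y_t^N)\le\sum_{l,x}b_x^le_x^l=\sum_l\ \sum_{j\text{ a boundary node of }S_l}z_j^l.$$

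The equality holds because $x\in\square(j,r)$ if and only if $j\in\square(x,r)$.

Far enough along a reliable sequence of codes, Fano's inequality gives $I(M;Y_t^N)\ge\frac12\ln|\mathcal M|$ for all $t\in T$. In map $l$, assign rate $2z_j^l/\ln|\mathcal M|$ to the link from $j$ to the other nodes of $\square(j,1)$. These rates satisfy (2). Each link has energy-per-bit $O(\Delta^\alpha)$, so (8) gives $\mathcal E_{\rm lay}\lesssim\Gamma\mathcal E^*$. This proves part 1).

For part 2), every destination needs total incoming rate at least one. A link of range $r\ge1$ reaches $O(r^2)$ nodes and costs at least $r^\alpha$ per bit. Hence $\mathcal E_{\rm lay}=\Omega(n)$. Part 2) of *Lemma 4* below gives $\mathcal E^*\lesssim n^{\alpha/2-1}$. ∎

## IV. MINIMUM-ENERGY MULTICAST WITH COOPERATIVE ARRAYS

We now find a replacement for the layered program in the range where it can fail. Throughout this section, the network is static, coherent, and $\Delta$-uniform, and $2<\alpha<4$. A disk of radius $r\in[1,2D]$ about a node contains $\approx r^2$ nodes. Put

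$$\kappa=\frac{\alpha}{\alpha+2},\qquad\gamma=\kappa(\alpha-2).$$

### A. Elementary Operations

*Lemma 4 (Relaying, Flooding, and Array Links):* A message known at node $u$ can be delivered as follows.

1) To a node $v$, with energy-per-bit $\lesssim1+d_{uv}$.

2) To all nodes within distance $R'\in[1,2D]$, with energy-per-bit $\lesssim R'^{\alpha-2}$.

3) To nodes $v_1,\dots,v_m$, with total energy-per-bit

$$\lesssim R'^{\alpha-2}+\sum_{i:R_i>1}R_i^{\alpha-2},$$

whenever $1\le R_i\le R'\le2D$ and $d_{uv_i}\le8R'R_i^{2/\alpha}$ for all $i$.

*Proof:* For 1), decode and forward through adjacent cells.

For 2), first inform the nodes within distance 1. Suppose that the nodes within distance $r$ send a common codeword, with equal amplitudes and total energy $x$ per symbol. Every other node within distance $2r$ has SNR $\gtrsim xr^{2-\alpha}$. Thus the radius can be doubled at cost $\lesssim r^{\alpha-2}$ per bit.

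For 3), inform the disk of radius $R'$ and let it send a common codeword. Energy $\lesssim R'^{\alpha-2}$ per symbol gives SNR at least $R_i^{-2}$ at every node within distance $R_i$ of $v_i$, for all $i$ at once. Members of the transmitting disk can generate such observations themselves.

We gather these observations for each $v=v_i$ in separate slots. Write $R=R_i$. By scaling and adding noise, each node can make its observation exactly $\xi/R+Z$, where $\xi$ is the unit-power code symbol.

Let $r_k=4^{-k}\min(R,D/2)$. While $r_k\ge20\Delta$, let $A_k$ consist of the nodes whose distance from $v$ lies in $(r_k/2,r_k]$. End this list with $\{v\}$, assigned radius 1. Then $|A_k|\approx r_k^2$. If the list contains only $\{v\}$, as it does when $R=1$, then $v$ already has SNR $\gtrsim1$ at no cost.

Otherwise, each $A_k$ amplifies and forwards to $A_{k+1}$. Its nodes use a common gain $g_k$, chosen to make the least received signal amplitude $1/r_{k+1}$. All channel coefficients in this step are $\Theta(r_k^{-\alpha/2})$, so all received signal amplitudes are $\Theta(1/r_{k+1})$. It follows that $g_k\lesssim r_k^{\alpha/2-2}$, and the step uses energy $\lesssim r_k^{\alpha-2}$.

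The observations in $A_k$ enter the final observation at $v$ with positive coefficients of bounded ratio. Their fresh noises therefore add $O(r_k^2/|A_k|)\lesssim1$ to its noise-to-signal ratio. There are $O(\log n)$ steps, so $v$ sees a Gaussian channel with SNR $\gtrsim1$. One code of rate $\gtrsim1$ serves all the $v_i$. ∎

### B. A Linear Program

For $R\ge1$, put $\rho(R)=\max(R^{1+2/\alpha},R^{\alpha-2})$ and

$$\pi_R(d)=\begin{cases}R^{2-\alpha},&d\le4\rho(R),\\ (dR^{-2/\alpha})^{2-\alpha},&d>4\rho(R).\end{cases}$$

*Theorem 2 (Static Minimum-Energy Multicast):* Consider a static, coherent, $\Delta$-uniform network with $2<\alpha<4$. For every source $s$ and destination set $T$, we have $\mathcal E^*\approx\mathcal E_{\rm arr}$, where

$$\begin{aligned}\mathcal E_{\rm arr}=\min\ &\sum_jx_j\\ \text{subject to }\ &x\ge0,\qquad\sum_jx_j\ge1,\\ &\sum_j\pi_R(d_{jt})\,x_j\ge1\quad\forall t\in T,\ \forall\text{ dyadic }R\text{ with }4\rho(R)<d_{st}.\end{aligned}\tag{9}$$

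*Remark:* The program has $n$ variables and $O(|T|\log n)$ covering constraints. The constraint for $(t,R)$ asks for enough energy to feed a receiving array of radius $R$ at $t$.

*Proof:* *1) Converse.* Appendix B shows that every code with error probability at most $1/2$ satisfies

$$\ln|\mathcal M|\lesssim1+\sum_j\pi_R(d_{jt})E_j\tag{10}$$

for each pair $(t,R)$ in (9). The ordinary cut-set bound at the source gives $\ln|\mathcal M|\lesssim1+E_s$, because $\sum_ia_{is}\lesssim1$. For large $|\mathcal M|$, the vector $(E_j/\ln|\mathcal M|)_j$ is therefore feasible after multiplication by a factor $\lesssim1$.

*2) Achievability.* Let $x$ be optimal. Write $x(t,u)$ for the sum of $x_j$ over the nodes within distance $u$ of $t$. Split the constraint for $(t,R)$ into its central disk and dyadic shells. For a fixed $\Lambda=O(\log n)$, there is a dyadic $u\le4D$ satisfying one of the following:

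$$\begin{aligned}&\text{(a)}\quad u\le8\rho(R),\qquad\Lambda\,x(t,u)\ge R^{\alpha-2};\\ &\text{(b)}\quad\Lambda\,x(t,u)\ge(uR^{-2/\alpha})^{\alpha-2}\ge R^{\alpha-2}.\end{aligned}$$

If $4\Lambda\mathcal E_{\rm arr}\ge D^{\alpha-2}$, flood the whole network. Assume otherwise.

For each dyadic $u\le4D$, choose a maximal $T_u\subseteq T$ whose points are more than $u$ apart. A *station* is a pair $(v,u)$ with $v\in T_u$ and $\Lambda x(v,2u)\ge1$. Its *radius* is the least dyadic $R$ with $R^{\alpha-2}>\Lambda x(v,2u)$.

Each radius satisfies $R^{\alpha-2}\le4\Lambda x(v,2u)$, and so is at most $D$. For fixed $u$, the disks of radius $2u$ about $T_u$ have bounded overlap. Hence

$$\sum_{\rm stations}R^{\alpha-2}\lesssim\mathcal E_{\rm arr}.\tag{11}$$

A *client* is either a station with its radius or a destination with radius 1. Consider a client at $t$ with radius $R$.

If $d_{st}\le4\rho(R)$, feed it from the source. Use an array link with $R'=R$ if $\rho(R)=R^{1+2/\alpha}$, and relaying otherwise. The cost is $\lesssim R^{\alpha-2}$. All such clients of radius 1 share one array link, of cost $\lesssim1$.

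If $d_{st}>4\rho(R)$, take $u$ as in (a) or (b), and choose $v\in T_u$ with $d_{vt}\le u$. Since $x(v,2u)\ge x(t,u)$, the pair $(v,u)$ is a station of radius $R'>R$. Call it the client's *parent*.

In case (b), we have $d_{vt}\le R'R^{2/\alpha}$, so an array link from the parent is possible. It is also possible in case (a) if $\rho(R)=R^{1+2/\alpha}$, which includes $R=1$. In the remaining case, relay from the parent at cost $\lesssim R^{\alpha-2}$.

Serve the clients in decreasing order of radius. Each parent uses part 3) of *Lemma 4* once, for all its children on array links. By (11), the total energy-per-bit is $\lesssim\mathcal E_{\rm arr}$. ∎

### C. Evenly Spread Destinations

*Corollary 1 (Scaling Law):* Under the assumptions of *Theorem 2*, let $k=|T|$. Suppose that the distances between the nodes of $T\cup\{s\}$ exceed $\sigma=\max(4,\sqrt{n/k}/\Delta)$. Then

$$\mathcal E^*\approx\min\Big\{n^{\alpha/2-1},\ \ n^{\gamma/2}k^{2/(\alpha+2)},\ \ \sqrt{nk}\Big\}.$$

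*Remark:* For $\alpha=3$, the exponent used in the simulations of [1], this is $\min(n^{1/2},n^{3/10}k^{2/5})$.

*Proof:* Flooding achieves the first term. Relaying along a spanning tree of length $O(D\sqrt k)$ achieves the third. The second matters only when $k\le D^{\alpha-2}$. In that case, use an array link with $R_i^{\alpha-2}=D^\gamma k^{-\kappa}$ and $R'^{\alpha-2}=kR_i^{\alpha-2}$. These radii satisfy $R'R_i^{2/\alpha}=D$.

For the lower bound, put $e=\max(1,D^\gamma k^{-\kappa})$. Take the largest dyadic $R$ with $4\rho(R)\le\sigma$ and $R^{\alpha-2}\le e$. Since $\sigma^\gamma\gtrsim e$, maximality gives $R^{\alpha-2}\gtrsim\min(\sigma,e)$.

At most $O(1+r^2/\sigma^2)$ destinations lie within distance $r$ of any node. Thus, for every $j$,

$$\sum_{t\in T}\pi_R(d_{jt})\lesssim R^{2-\alpha}+k(DR^{-2/\alpha})^{2-\alpha}.$$

Adding the $k$ constraints for this $R$ yields

$$\mathcal E_{\rm arr}\gtrsim\min\big(k\sigma,\ ke,\ D^{\alpha-2}e^{-2/\alpha}\big).$$

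Substituting $\sigma$ and $e$ proves the claim. ∎

## V. CONCLUSION

In uniformly spread planar MANETs with $\alpha\ge4$, reliable broadcast links combined with network coding come within a polylogarithmic factor of the least multicast energy that any code can achieve. The threshold 4 is sharp. For $2<\alpha<4$, the worst-case loss is $n^{2-\alpha/2}$ up to such a factor, and the program (9) describes each static coherent instance to the same accuracy.

We have not characterized individual mobile instances with $\alpha<4$, and we have treated only one session. The logarithmic factors have not been optimized.

## APPENDIX A
## A CUT INEQUALITY FOR STATIC NETWORKS

All channels here are real. Write $D_w$ for the diagonal matrix with entries $w_j$, and $\|X_j\|^2=\sum_\tau X_j(\tau)^2$.

*Lemma 5 (Weighted Cut Inequality):* Let $s\in S$, $t\notin S$, $0<w_j\le1$, and $c_j>0$. Suppose that $H=H_1+H_2$ and that the following hold.

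(i) $\|D_w^{1/2}H_1D_c^{-1/2}\|\le1$ and $\|H_1D_w^{1/2}D_c^{-1/2}\|\le1$.

(ii) $\sum_iw_iH_{2,ij}^2\le w_jc_j$ for all $j$, and $\sum_jH_{2,ij}^2w_j/c_j\le w_i$ for all $i$.

(iii) $H_{S^c,S}=BA$, where row $i$ of $B$ has squared norm at most $w_i$, and column $j$ of $A$ has squared norm at most $w_jc_j$.

Then every code with error probability at most $1/2$ at $t$ satisfies $\ln|\mathcal M|\le C(1+\sum_jc_jE_j)$, for an absolute constant $C$.

The proof uses two lemmas. The first limits cooperation among receivers, and the second limits cooperation among transmitters.

*Lemma 6 (Correlating the Noise):* Let $\theta_j>0$, $0<\varepsilon_j\le1/2$, and $p_j=1-\varepsilon_j$. Suppose that $H=H_1+H_2$ and

$$H_1D_\theta^{-1}H_1^{\mathsf T}\preceq I/2,\qquad H_2D_\theta^{-1}H_2^{\mathsf T}\preceq K,\qquad K_{jj}=\varepsilon_j/2.$$

Fix the encoders and the message. Let $\mathbb E'$ refer to the network with channel matrix $HD_p^{-1}$ and noise covariance $K+I-D_\varepsilon/2$. For any functions $F_j=F_j(Y_j^N)\in[0,1]$,

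$$\mathbb E\prod_jF_j\,e^{-2\varepsilon_j\theta_j\|X_j\|^2}\le\Big(\mathbb E'\prod_jF_j\Big)^{1/2}.$$

*Proof:* For each slot, let $\omega=(U,V,G,G')$ consist of independent centered Gaussian vectors. The vectors $U,V$ are standard. Choose the covariances of $G,G'$ so that the two brackets in

$$m(\omega)=[H_1D_\theta^{-1/2}U+G]+[H_2D_\theta^{-1/2}V+G']$$

have covariances $I/2$ and $K$. Put

$$L_j(\omega,x)=\exp\big(\sqrt{\theta_j}\,x(U_j+V_j)/p_j-\theta_jx^2/p_j^2\big).$$

Weighting by $\prod_jL_j(\omega,x_j)$ shifts the mean of $m$ to $HD_p^{-1}x$. Weighting by $\prod_jL_j^{p_j}$ shifts it to $Hx$ and multiplies the total mass by at least $\exp(-\sum_j2\varepsilon_j\theta_jx_j^2)$.

For a fixed sequence $\omega_1,\dots,\omega_N$, define functions of the input history of $j$ by $g_{j,N}=F_j$ and

$$g_{j,\tau-1}(y^{\tau-1})=L_j\big(\omega_\tau,X_j(\tau)\big)\,\mathbb E_Z\,g_{j,\tau}\big(y^{\tau-1},\,m_j(\omega_\tau)+\sqrt{p_j/2}\,Z\big).$$

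Here $X_j(\tau)$ is computed from $y^{\tau-1}$. The function $g_{j,\tau}$ involves only $\omega_{\tau+1},\dots,\omega_N$, and is bounded when these are fixed. Changing measure slot by slot gives

$$\mathbb E_\omega\prod_jg_{j,0}=\mathbb E'\prod_jF_j,\qquad\mathbb E_\omega\prod_{j\in J}g_{j,0}\le1\quad\text{for every }J.\tag{12}$$

In the original network, put $\Psi_\tau=\mathbb E_\omega\prod_jg_{j,\tau}(Y_j^\tau)^{p_j}$. Fix $Y^{\tau-1}$ and $\omega_{\tau+1},\dots,\omega_N$. Regard $g_{j,\tau}$ as a function $g_j$ of its last input, and set $\bar g_j(y)=\mathbb Eg_j(y+\sqrt{p_j/2}\,Z)$.

Let $\xi\sim\mathcal N(0,K)$. For every vector $y$, inequality (3) and Jensen's inequality give

$$\prod_j\mathbb E\big[g_j(y_j+Z/\sqrt2)^{p_j}\big]\le\exp\Big(\sum_jp_j\,\mathbb E\ln\bar g_j(y_j+\xi_j)\Big)\le\mathbb E\prod_j\bar g_j(y_j+\xi_j)^{p_j}.$$

Average over $y\sim\mathcal N(HX(\tau),I/2)$ and over the later $\omega$'s. By the stated effect of the weight $\prod_jL_j^{p_j}$,

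$$e^{-\sum_j2\varepsilon_j\theta_jX_j(\tau)^2}\,\mathbb E[\Psi_\tau\mid Y^{\tau-1}]\le\Psi_{\tau-1}.$$

Since $F_j\le F_j^{p_j}$, the left side of the lemma is at most $\Psi_0$. Finally, with $q_j=2p_j-1\in[0,1]$,

$$\Psi_0^2\le\mathbb E_\omega\prod_jg_{j,0}\cdot\mathbb E_\omega\prod_jg_{j,0}^{q_j}.$$

The last factor is at most one: use $g^q\le qg+1-q$, expand the product, and apply (12). ∎

*Lemma 7 (Dependence Balance):* Consider a network with private outputs $Y=HX+Z$ and a public output $O=AX+Z'$, where the noises are independent and standard. Every encoder may also use past public outputs. The estimate $\hat M$ is a function of $O^N$. Suppose that $0<w_j\le1$, $c_j>0$, $H=H_1+H_2$, and

$$\|D_w^{1/2}H_1D_c^{-1/2}\|\le1,\qquad\sum_iw_iH_{2,ij}^2+\sum_iA_{ij}^2\le w_jc_j.$$

Then

$$\mathbb E\Big[\mathbf 1\{\hat M=M\}\,e^{-4\sum_jc_j\|X_j\|^2}\Big]\le|\mathcal M|^{-1/4}.$$

*Proof:* Denote the left side by $\zeta$, and assume that it is positive. Let $\mathbb Q$ be the law obtained by weighting the true law $\mathbb P$ with the integrand and normalizing. All expectations and information quantities below refer to $\mathbb Q$. Put

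$$\delta=\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad e=\sum_jc_j\mathbb E\|X_j\|^2.$$

Both are finite, and $-\ln\zeta=\delta+4e$. By the chain rule, $\delta=\delta_M+\delta_O+\delta_Y$, where the terms come from the message, the public outputs, and the private outputs.

Let $\bar A$ be $A$ stacked above $D_w^{1/2}H_2$. Its columns satisfy $|\bar A_j|^2\le w_jc_j$. For the analysis, reveal the following in each slot, in order:

- the path $G_\tau(u)=u\bar AX(\tau)+B_\tau(u)$, $0\le u\le1$, where $B_\tau$ is a fresh Brownian motion;
- the public output $O(\tau)$;
- the private outputs $Y(\tau)$.

The paths and the public outputs form the *public record*. The *state* of $j$ consists of its private outputs so far, together with $M$ if $j=s$. Thus $X_j(\tau)$ is determined by this state and the record.

Let $I$ be the sum over slots of the mutual information between all states and $G_\tau$, given the preceding record. Define $I_j$ likewise using only the state of $j$. Define $I_O$ using all states and $O(\tau)$.

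Let $\tilde X(\tau,u)$ be the error of the conditional-mean estimate of $X(\tau)$ from the record up to $G_\tau(u)$. Write $\tilde X(\tau)=\tilde X(\tau,1)$. The I-MMSE identity [16] gives

$$2I=\sum_\tau\int_0^1\mathbb E|\bar A\tilde X(\tau,u)|^2du\ge\sum_\tau\mathbb E|\bar A\tilde X(\tau)|^2.\tag{13}$$

Applying it also with the state of $j$ given, and subtracting, yields

$$2I_j=\sum_\tau\int_0^1\mathbb E\big|\mathbb E[\bar A\tilde X(\tau,u)\mid\text{record, state of }j]\big|^2du.$$

In (13), write $\mathbb E|\bar A\tilde X|^2=\sum_j\mathbb E[X_j\langle\bar A_j,\bar A\tilde X\rangle]$. Condition the $j$th term on the record and the state of $j$. Two applications of Cauchy–Schwarz give

$$2I\le\sum_j|\bar A_j|\sqrt{2I_j\,\mathbb E\|X_j\|^2}\le\Big(2e\sum_jw_jI_j\Big)^{1/2}.\tag{14}$$

We next bound $\sum_jw_jI_j$. For any law $\nu$,

$$\mathrm{KL}(\nu\|\mathcal N(m',I))\le2\,\mathrm{KL}(\nu\|\mathcal N(m,I))+|m-m'|^2.\tag{15}$$

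This follows by expanding the Gaussian likelihood ratio and using $\frac12|\text{mean}(\nu)-m|^2\le\mathrm{KL}(\nu\|\mathcal N(m,I))$. Taking $m=AX(\tau)$ and $m'=A(X(\tau)-\tilde X(\tau))$, and using (13), gives

$$I_O\le2\delta_O+2I.\tag{16}$$

For a node set $J$, consider the total correlation of its states given the record. This is the expected minimum divergence of their conditional law from a product law. It starts at zero and remains nonnegative.

Revealing a public variable adds its conditional information about the states in $J$ jointly. It subtracts the sum of its conditional informations about the individual states. Appending the private outputs adds, over all slots, at most

$$2\delta_Y+\sum_\tau\sum_{j\in J}\mathbb E(H\tilde X(\tau))_j^2.$$

To see this, compare those outputs with independent unit-variance Gaussians centered at $H(X(\tau)-\tilde X(\tau))$, and use convexity and (15). Together with (16), these observations give

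$$\sum_{j\in J}I_j\le3I+2\delta+\sum_\tau\sum_{j\in J}\mathbb E(H\tilde X(\tau))_j^2.$$

Take $J=\{j:w_j>v\}$ and integrate over $v\in(0,1)$. Splitting $H$ and using (13), we obtain

$$\sum_jw_jI_j\le3I+2\delta+2e+4I.$$

Now (14) gives $I^2\le e\delta+\frac72eI+e^2$. Hence $I\le\frac92e+\frac12\delta$.

Under $\mathbb Q$, the final record determines $M$, so the entropy of $M$ is at most $I+I_O$. Therefore

$$\ln|\mathcal M|\le\delta_M+I+I_O\le2\delta+3I\le4(\delta+4e)=-4\ln\zeta.\qquad∎$$

*Proof of Lemma 5:* Take $\theta_j=8c_j/w_j$ and $\varepsilon_j=w_j/2$. Extend $B$ by zero rows on $S$. By (ii) and (iii), the matrix

$$H_2D_\theta^{-1}H_2^{\mathsf T}+BB^{\mathsf T}/8$$

has diagonal entries at most $\varepsilon_j/2$. Add a nonnegative diagonal matrix to obtain a matrix $K$ as in *Lemma 6*.

The noise of the modified network is $\xi+BZ'/\sqrt8+Z''$, with independent summands. Here $\xi$ has covariance $H_2D_\theta^{-1}H_2^{\mathsf T}$, and $Z'$ is standard. The coordinates of $Z''$ are independent, with variances at least $3/4$.

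Declare public the signal $\sqrt8A(D_p^{-1}X)_S+Z'$, together with the standard Gaussians that generate $\xi$ and $Z''_{S^c}$. The latter correspond to zero rows of the public channel matrix. By (iii), the public outputs determine all signals outside $S$, including the estimate at $t$.

Each node in $S$ can subtract the public part of its observation and normalize its remaining noise. Since $p_j\ge1/2$, the resulting network on $S$ satisfies *Lemma 7* with $38c_j$ in place of $c_j$.

Apply *Lemma 6* with $F_j=e^{-152c_j\|X_j\|^2}$ on $S$, with $F_t$ the indicator of correct decoding, and with $F_j=1$ elsewhere. Average over the message and use concavity of the square root. In the original network, this gives

$$\mathbb E\Big[\mathbf 1\{\hat M=M\}\,e^{-160\sum_jc_j\|X_j\|^2}\Big]\le|\mathcal M|^{-1/8}.$$

By Jensen's inequality conditioned on correct decoding, the left side is at least $\frac12\exp(-320\sum_jc_jE_j)$. ∎

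## APPENDIX B
## PROOF OF (10)

Fix a pair $(t,R)$ in (9). Put $\rho=\rho(R)$ and $\lambda=R^{1+2/\alpha}$. Then $\lambda^\kappa=R$ and $\lambda\le\rho\le\min(R^2,D)$.

For $\rho'\in[\rho,2\rho]$, let $S=\{j:d_{jt}>\rho'\}$. This set contains $s$ and excludes $t$. Define $\ell_j=1+|d_{jt}-\rho'|$ and

$$R_j=\begin{cases}\min(\ell_j^\kappa,R),&j\notin S,\\ \max(\ell_j^\kappa,\ \ell_jR^{-2/\alpha}),&j\in S.\end{cases}$$

As a function of position, $R_j$ is 1-Lipschitz and at least 1. We verify *Lemma 5* with

$$w_j=R_j^{-2},\qquad c_j=\Lambda R_j^{2-\alpha},$$

for a sufficiently large $\Lambda\lesssim1$. Let $H_1$ contain the entries with $d_{ij}\le\max(R_i,R_j)/2$, and let $H_2$ contain the rest.

*Condition (i).* On the support of $H_1$, the numbers $R_i,R_j$ differ by at most a factor of two, and $d_{ij}\le\min(R_i,R_j)$. Moreover,

$$\sum_{j:d_{ij}\le R_i}h_{ij}\lesssim R_i^{2-\alpha/2}.$$

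Both matrices in (i) therefore have row and column sums $\lesssim\Lambda^{-1/2}$.

*Condition (ii).* For the first inequality, it suffices to show that

$$\sum_{i:d_{ij}>R_j/2}w_ia_{ij}\lesssim R_j^{-\alpha}.\tag{17}$$

If $d_{ij}\le\ell_j/2$, then $\ell_i\ge\ell_j/2$. Also, either $i$ and $j$ are on the same side of the cut, or $\ell_j\le2$. In both cases $w_i\le4w_j$. These terms contribute $\lesssim w_jR_j^{2-\alpha}=R_j^{-\alpha}$.

For the other terms, use $w_i\le\ell_i^{-2\kappa}+R^{-2}$. An annulus of unit width meets a disk of radius $r\ge1$ in $\lesssim r$ nodes, and $2\kappa>1$. The total weight in such a disk is therefore

$$\lesssim r+r^2R^{-2}.\tag{18}$$

Suppose first that $R_j\le R$. Then $R_j\le\ell_j^\kappa$. Summing (18) over dyadic shells bounds the remaining terms by

$$\lesssim\ell_j^{1-\alpha}+\ell_j^{2-\alpha}R^{-2}\lesssim R_j^{-\alpha},$$

where we used $\kappa\alpha\le\alpha-1$.

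Suppose instead that $R_j>R$. Then $R_j=\ell_jR^{-2/\alpha}$. Use (18) within distance $4\rho$ of $t$, and use $w_i\le4R^{4/\alpha}d_{it}^{-2}$ beyond it. This gives

$$\sum_iw_i\lesssim\rho+\rho^2R^{-2}+R^{4/\alpha}\lesssim R^2.$$

The remaining terms are thus $\lesssim\ell_j^{-\alpha}R^2=R_j^{-\alpha}$. This proves (17).

For the second inequality, note that $w_j/c_j=\Lambda^{-1}w_j^{(4-\alpha)/2}$. Hölder's inequality and (17) give

$$\sum_{j:d_{ij}>R_i/2}a_{ij}w_j^{(4-\alpha)/2}\lesssim(R_i^{-\alpha})^{(4-\alpha)/2}(R_i^{2-\alpha})^{(\alpha-2)/2}=w_i.$$

*Condition (iii).* Let $\psi_{j,r}\in L^2(\mathbb R^2)$ be the indicator of the disk of radius $r$ about $j$, normalized to unit norm. By scaling,

$$d_{ij}^{-\alpha/2}=C_\alpha\int_0^\infty r^{-\alpha/2}\langle\psi_{i,r},\psi_{j,r}\rangle\,\frac{dr}r.$$

Suppose that $i\notin S$, $j\in S$, and $d_{ij}\ge1$. Then $\max(\ell_i,\ell_j)\le2d_{ij}$, so the integrand vanishes for $r<\max(\ell_i,\ell_j)/4$.

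Put $\beta(r)=\min(r,\lambda)^{-\kappa}\min(1,D/r)^{1/2}$, and define

$$B_i(r)=\beta(r)\,\psi_{i,r}\,\mathbf 1\{r\ge\ell_i/4\},\qquad A_j(r)=\frac{C_\alpha r^{-\alpha/2}}{\beta(r)}\,\psi_{j,r}\,\mathbf 1\{r\ge\ell_j/4\}.$$

With respect to $dr/r$, we have $\langle B_i,A_j\rangle=h_{ij}$ for these pairs. Direct integration gives

$$|B_i|^2\lesssim\min(\ell_i,\lambda)^{-2\kappa}=w_i,\qquad|A_j|^2\lesssim\ell_j^{-\alpha}\min(\ell_j,\lambda)^{2\kappa}=R_j^{-\alpha}.$$

Pairs across the cut with $d_{ij}<1$ have $\ell_i,\ell_j\le2$. Their residuals $h_{ij}-\langle B_i,A_j\rangle$ are $\lesssim1$ in absolute value, and each column has $\lesssim1$ of them. Append the $i$th unit vector to $B_i$ when $\ell_i\le2$, and append the column of residuals to $A_j$. The factorization is now exact, and the norm bounds still hold.

Scale $B$ down and $A$ up by a common factor $\lesssim1$, and restrict to the finite-dimensional span of the vectors. This gives (iii).

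*Averaging.* *Lemma 5* now yields

$$\ln|\mathcal M|\lesssim1+\sum_jR_j^{2-\alpha}E_j.$$

Average over $\rho'$ uniform in $[\rho,2\rho]$. If $d_{jt}>4\rho$, then $R_j\ge d_{jt}R^{-2/\alpha}/2$. Otherwise, use $R_j^{2-\alpha}\le\ell_j^{-\gamma}+R^{2-\alpha}$. The average of $\ell_j^{-\gamma}$ is

$$\lesssim\rho^{-\min(\gamma,1)}\le R^{2-\alpha}.$$

In both cases, the average coefficient of $E_j$ is $\lesssim\pi_R(d_{jt})$. This proves (10). ∎
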